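# The Best Basis for Random Sampling: Optimality and Rigidity of the Haar Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iid vector is multiplied by an $n\times n$ matrix $\mathbf U$, and each component of the product is observed in Gaussian noise with probability $p$. For Haar-distributed $\mathbf U$, Tulino, Caire, Verdú and Shamai obtained the mutual information rate by the replica method. We ask whether another choice of $\mathbf U$ can do better, and prove that none can: their formula is an upper bound in every dimension, for every matrix of the same power. The optimum is rigid. For a non-Gaussian input, every unitary $\mathbf U$ falls short of it by at least a constant times $\frac1n\sum_{j,i}|U_{ji}|^4$, and this linear dependence is best possible. Haar matrices fall short by $O(\log n/\sqrt n)$, which at a phase transition is optimal up to the logarithm. As consequences, we bound the cost of sparse and fast transforms, show that optimality forces the spectral law of free projections, and obtain a finite-length support recovery converse for every basis.

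**Index Terms:** Compressed sensing, random sampling, mutual information, Haar matrices, free probability.

## I. Introduction

### A. Model Setup

Consider the observation model of [1],
$$\mathbf y=\mathbf A\mathbf U\mathbf v+\mathbf z,\tag{1}$$
in which:

- $\mathbf v\in\mathbb C^n$ has iid components distributed as $V$, with variance $\sigma^2>0$ and $\mathbb E|V|^4<\infty$;
- $\mathbf A$ is diagonal with iid Bernoulli-$p$ entries $a_j$, $0<p<1$;
- $\mathbf z$ has iid $\mathcal{CN}(0,1)$ components, and $\mathbf v,\mathbf A,\mathbf z$ are independent;
- $\mathbf U$ is an $n\times n$ matrix with rows $\mathbf u_j^\dagger$, chosen before $\mathbf A$ is drawn. The receiver knows both matrices.

The main example is the Bernoulli-Gaussian input $v_i=x_ib_i$, with $x_i\sim\mathcal{CN}(0,\mathcal P_x)$ and $b_i$ Bernoulli-$q$, $0<q<1$. For fixed $n$ and $\mathbf U$ define, in nats,
$$\mathcal I_1(\mathbf U)=\tfrac1nI(\mathbf v;\mathbf y|\mathbf A),\qquad \mathcal I_2(\mathbf U)=\tfrac1nI(\mathbf v;\mathbf y|\mathbf A,\mathbf b).$$
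The second quantity refers to the Bernoulli-Gaussian case, where $\mathcal I(\mathbf U)=\mathcal I_1(\mathbf U)-\mathcal I_2(\mathbf U)$ is the information rate about the support $\mathbf b$.

Model (1) splits the sensing matrix into a factor $\mathbf A$ left to chance and a factor $\mathbf U$ that can be designed. In [1], $\mathbf U$ is required to make $\mathbf U^\dagger\mathbf A\mathbf U$ free from deterministic matrices, so that the analysis is tractable. We ask instead which $\mathbf U$ is best, and how much the others lose. The answer involves
$$\kappa(\mathbf U)=\frac1n\sum_{j,i}|U_{ji}|^4 .$$
For unitary $\mathbf U$, this ranges from $1/n$ (the DFT) to $1$ (the identity).

### B. Existing results

The replica prediction is proved for iid Gaussian matrices in [2], [3], for certain products of random matrices in [4], and for rotationally invariant matrices under a high-temperature condition in [5]. The limit of $\mathcal I_2$, or of the underlying spectrum, is known for Haar matrices, the DFT and incoherent frames [1], [6], [7]. These works evaluate a given ensemble and do not compare it with all other matrices.

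Unitary spreading is a classical protection against fading and erasures [8], and its random version has recently been studied through replica formulas [9]. The closest extremal result known to us is the erasure Welch bound [10], which concerns low-order spectral moments of random subframes. For a non-Gaussian input, however, $\mathcal I_1$ is not a function of the spectrum. Indeed, $\mathbf A\mathbf U$ has the same singular values for every unitary $\mathbf U$, and spectral arguments cannot tell these matrices apart.

Several of our tools are borrowed. Theorem 1 combines the single-crossing property of the MMSE [11] with the coordinatewise comparison of channels in [12]. Related inequalities compare erasures with bit flips [13], and Gaussian channels with different SNR matrices [14]. The minimization used for Theorem 3 is inspired by the Hamilton–Jacobi approach to inference [15]. The reference weights used for Theorem 4 are those of the coherent potential approximation [16].

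### C. Organization

Section II states the main results. Section III applies them to structured bases, phase transitions and support recovery. The theorems are proved in the Appendices. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and the law of $V$.

## II. Mutual information rate

### A. Random sampling versus white noise

Let $d(\cdot\|\cdot)$ be the binary relative entropy. Our starting point requires no independence among the inputs.

**Theorem 1.** For every random $\mathbf w\in\mathbb C^n$ with finite second moment, independent of $(\mathbf A,\mathbf z)$, and all $\eta_1,\dots,\eta_n\in(0,1)$,
$$I(\mathbf w;\mathbf A\mathbf w+\mathbf z|\mathbf A)\le I\big(\mathbf w;\mathrm{diag}(\sqrt{\eta_j})\,\mathbf w+\mathbf z\big)+\sum_{j=1}^n d(p\|\eta_j).\tag{2}$$

*Proof:* See Appendix B. ∎

### B. The rate $\mathcal I_1$ over all matrices

Let $I_0(\eta)=I(V;\sqrt\eta V+Z)$ with $Z\sim\mathcal{CN}(0,1)$. Its derivative is the minimum mean-square error $\mathsf{mmse}(\eta)$. Define
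$$\mathcal I_1^\star=\min_{0<\eta<1}\big\{I_0(\eta)+d(p\|\eta)\big\}.\tag{3}$$
The minimum is attained at a solution of
$$\mathsf{mmse}(\eta)=\frac{p-\eta}{\eta(1-\eta)}.\tag{4}$$

Expression (3) is the Haar case of [1, Claim 1]. To see this, let $\mathcal R$ be the R-transform of the Bernoulli-$p$ law. The relation $\eta=\mathcal R(-\chi)$ is equivalent to $\chi=(p-\eta)/(\eta(1-\eta))$, and in that case $\int_0^\chi(\mathcal R(-w)-\eta)\,dw=d(p\|\eta)$.

**Theorem 2.** Let $n\ge1$.

(a) Every $\mathbf U$ with $\|\mathbf U\|_F^2\le n$ satisfies $\mathcal I_1(\mathbf U)\le\mathcal I_1^\star$.

(b) If $(\mathrm{Re}\,V,\mathrm{Im}\,V)$ is not a Gaussian vector, then every unitary $\mathbf U$ satisfies
$$\mathcal I_1(\mathbf U)\le\mathcal I_1^\star-c\,\kappa(\mathbf U).\tag{5}$$

*Proof:* See Appendix C, where $c$ is given explicitly. ∎

The idea behind (b) is to apply (2) twice. The first application trades half of the samples for a noisy copy of $\mathbf v$. Given that copy, the residual variance of $\mathbf u_j^\dagger\mathbf v$ fluctuates on the scale $(\sum_i|U_{ji}|^4)^{1/2}$. The second application exploits this by adapting $\eta_j$ to the copy.

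The next result shows that the bound is sharp, with a finite-length rate.

**Theorem 3.** If $\mathbf U$ is Haar-distributed and $n\ge2$, then
$$\mathbb E\,\mathcal I_1(\mathbf U)\ge\mathcal I_1^\star-C\,\frac{\log n}{\sqrt n}.\tag{6}$$

*Proof:* See Appendix D. ∎

Thus $\mathcal I_1^\star$ is the supremum of $\mathcal I_1(\mathbf U)$ over all dimensions and all matrices with $\|\mathbf U\|_F^2\le n$. For a non-Gaussian input, no unitary matrix attains it.

### C. The rate $\mathcal I_2$ over all bases

For the Bernoulli-Gaussian input, let
$$\mathcal I_2^\star=\min_{0<\nu<1}\big\{q\log(1+\nu\mathcal P_x)+d(p\|\nu)\big\}.\tag{7}$$
This is the Haar limit, established rigorously in [1, Theorem 2 and Section II-D]. Here the loss of every basis can be determined up to constant factors.

**Theorem 4.** For every $n$ and every unitary $\mathbf U$,
$$c\,\kappa(\mathbf U)\le\mathcal I_2^\star-\mathcal I_2(\mathbf U)\le C\,\kappa(\mathbf U).\tag{8}$$

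*Proof:* See Appendix E. ∎

## III. Bounds for structured bases and support recovery

In this section $\mathbf U$ is unitary, $V$ is non-Gaussian, and $\Delta(\mathbf U)=\mathcal I_1^\star-\mathcal I_1(\mathbf U)$ denotes the loss.

### A. Sparse and fast transforms

**Corollary 1.**

(a) If $\mathbf U$ has at most $kn$ nonzero entries, then $\Delta(\mathbf U)\ge c/k$. If $k\ge2$ divides $n$, some such $\mathbf U$ has $\Delta(\mathbf U)\le C\log k/\sqrt k$.

(b) If $\mathbf U$ is a product of $L$ unitary gates, each acting on two coordinates, then $\Delta(\mathbf U)\ge c\,4^{-L/n}$.

*Proof:* (a) Cauchy–Schwarz gives $\kappa\ge1/k$. For the second claim, take a $k\times k$ matrix provided by Theorem 3 and repeat it along the diagonal.

(b) We use Ailon's entropy $\mathcal E=-\sum|U_{ji}|^2\log|U_{ji}|^2$ [17]. A gate on rows $j,l$ preserves the numbers $m_i=|U_{ji}|^2+|U_{li}|^2$, whose sum is $2$. The contribution of these two rows to $\mathcal E$ exceeds $-\sum m_i\log m_i$ by an amount in $[0,2\log2]$. Hence $\mathcal E\le2L\log2$. Jensen's inequality gives $\kappa\ge e^{-\mathcal E/n}$, and (5) applies. ∎

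A loss of at most $\epsilon$ therefore requires $c/\epsilon$ nonzero entries per row on average, and $\frac n2\log_2(c/\epsilon)$ gates. By contrast, parity-check codes for the binary erasure channel need a density of only $\Theta(\log\frac1\epsilon)$ [18].

### B. Phase transitions

Call $p$ a *transition point* if (3) has two distinct minimizers. For $q=0.2$ at 50 dB, the computations in [1] locate one between $0.23$ and $0.24$.

**Corollary 2.** At a transition point, for $n\ge2$,
$$\frac c{\sqrt n}\le\min_{\mathbf U\text{ unitary}}\Delta(\mathbf U)\le\frac{C\log n}{\sqrt n}.$$

*Proof:* The upper bound is Theorem 3. By (5), it suffices to prove the lower bound for large $n$.

Let $\iota(t)$ be $\mathcal I_1(\mathbf U)$ at sampling rate $t$, and let $f(k)$ be the mutual information averaged over all sets of $k$ samples. The samples are conditionally independent given $\mathbf v$, so the increments of $f$ are nonincreasing and lie in $[0,\sigma^2]$. The second differences of $f$ therefore have total absolute value at most $\sigma^2$. Since $\iota''(t)$ is $n-1$ times their average under the Binomial$(n-2,t)$ law, $|\iota''|\le C\sqrt n$ near $p$.

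Let $\eta_1<\eta_2$ be minimizers. Apply (2) with $\eta_2$ at rate $p+\delta$, and with $\eta_1$ at rate $p-\delta$. Then
$$\iota(p)\le\frac{\iota(p+\delta)+\iota(p-\delta)}2+C\sqrt n\,\delta^2\le\mathcal I_1^\star-\frac\delta2\log\frac{\eta_2(1-\eta_1)}{\eta_1(1-\eta_2)}+C'\sqrt n\,\delta^2 .$$
Take $\delta$ to be a small multiple of $n^{-1/2}$. ∎

### C. Optimality forces the free law

**Corollary 3.** Suppose $\Delta(\mathbf U_n)\to0$ for one sampling rate and one non-Gaussian input. Let $\mathbf B=\mathrm{diag}(\mathbf b)$. Then, for all $p$ and $q$, the mean spectral distribution of $\mathbf B\mathbf U_n^\dagger\mathbf A\mathbf U_n\mathbf B$ converges to the free multiplicative convolution of the two Bernoulli laws.

*Proof:* By (5), $\kappa(\mathbf U_n)\to0$. By (8), the Shannon transform $\mathcal I_2(\mathbf U_n)$ of this distribution converges to its free value for every $\mathcal P_x$. Laws on $[0,1]$ form a compact set and are determined by their Shannon transforms. ∎

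### D. Support recovery

For the Bernoulli-Gaussian input with $q\le\frac12$, let $D(\mathbf U)$ be the smallest achievable value of $\frac1n\sum_i\mathbb P[\hat b_i\ne b_i]$. Let $h$ be the binary entropy and $\mathcal I^\star=\mathcal I_1^\star-\mathcal I_2^\star$.

**Corollary 4.** For every $n$ and every unitary $\mathbf U$,
$$\mathcal I(\mathbf U)\le\mathcal I^\star+C\kappa(\mathbf U),\qquad h(D(\mathbf U))\ge h(q)-\mathcal I^\star-C\kappa(\mathbf U).\tag{9}$$

*Proof:* Combine Theorems 2 and 4 with the rate-distortion inequality $h(q)-h(D(\mathbf U))\le\mathcal I(\mathbf U)$. ∎

Haar matrices have $\mathbb E\kappa=2/(n+1)$ and attain $\mathcal I^\star$ in the limit. They therefore maximize the support information among all sequences of bases with $\kappa\to0$.

### E. Examples

*1) The power of $\kappa$ in (5) is optimal.* Let $\mathbf U$ be the direct sum of an identity of order $\lceil\theta n\rceil$ and a Haar matrix. Then $\kappa\ge\theta$, while by Theorem 3 the mean loss tends to $\theta(\mathcal I_1^\star-pI_0(1))$.

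*2) The term $C\kappa$ in (9) cannot be dropped.* Write $V=XB$, and use the minimizer $\nu<p$ of (7) as a trial point in (3). As $\mathcal P_x\to0$,
$$\mathcal I^\star\le I(B;\sqrt pV+Z)\sim\tfrac12p^2q(1-q)\mathcal P_x^2 .$$
The identity matrix yields the larger value $pI(B;V+Z)\sim\frac12pq(1-q)\mathcal P_x^2$. A localized basis can thus reveal more about the support than a Haar basis, although it reveals less about the signal.

## IV. Conclusion

The Haar formula of [1] is the largest information rate that any matrix of the same power can deliver through a random mask. A unitary matrix can approach it only if its entries are spread out, and the loss is at least linear in $\kappa$.

Two questions remain. We have shown that $\kappa\to0$ is necessary and sufficient for attaining $\mathcal I_2^\star$, but only that it is necessary for attaining $\mathcal I_1^\star$. Also, Corollary 1(a) leaves the optimal exponent of $k$ between $\frac12$ and $1$.

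## Appendix A: Derivatives of the mutual information

The quantity $I(\mathbf v;\mathbf G\mathbf v+\mathbf z)$ depends on $\mathbf G$ only through $\mathbf T=\mathbf G^\dagger\mathbf G$. Denote it by $J(\mathbf T)$. Let $\mathbf e=\mathbf v-\mathbb E[\mathbf v|\mathbf y]$, and let $\mathbf e'$ be a conditionally independent copy of $\mathbf e$ given the output $\mathbf y$.

We use the following formulas from [14], [19], written in complex notation. For any input with finite fourth moment, $J$ is continuous on $\mathbf T\succeq0$ and twice differentiable on $\mathbf T\succ0$, with
$$dJ[\mathbf H]=\mathbb E\,\mathbf e^\dagger\mathbf H\mathbf e,\qquad d^2J[\mathbf H,\mathbf H]=-2\,\mathbb E\big(\mathrm{Re}\,\mathbf e^\dagger\mathbf H\mathbf e'\big)^2.\tag{10}$$
In particular, $J$ is concave.

When $\mathbf T=\sum_ls_l\mathbf u_l\mathbf u_l^\dagger$, we say that row $l$ is observed at SNR $s_l$. Put $e_l=\mathbf u_l^\dagger\mathbf e$, $Q_{kl}=\mathbb E[e_k\bar e_l|\mathbf y]$ and $\tilde Q_{kl}=\mathbb E[e_ke_l|\mathbf y]$. Then (10) gives
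$$\frac{\partial J}{\partial s_l}=\mathbb EQ_{ll},\qquad\frac{\partial^2J}{\partial s_k\partial s_l}=-\mathbb E\big(|Q_{kl}|^2+|\tilde Q_{kl}|^2\big).\tag{11}$$

## Appendix B: Proof of Theorem 1

Let $W$ be a scalar of finite variance with side information $\Theta$. We first show that
$$pI(W;W+Z|\Theta)-I(W;\sqrt\eta W+Z|\Theta)\le d(p\|\eta).\tag{12}$$
We may assume that $W$ is not a function of $\Theta$. Then the MMSE $m(s)$ of $W$ given $(\sqrt sW+Z,\Theta)$ is positive.

An observation at SNR $t>s$ is equivalent to two observations, with independent noises, at SNRs $s$ and $t-s$. Estimating the residual of the first linearly from the second gives $m(t)\le m(s)/(1+(t-s)m(s))$. Hence $1/m(s)-s$ is nondecreasing.

Define $\alpha>0$ by $1/\alpha=1/m(\eta)-\eta$. Then $m(s)\ge\alpha/(1+s\alpha)$ for $s\le\eta$, and the reverse holds for $s\ge\eta$. By the I-MMSE relation, the left side of (12) is
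$$p\int_\eta^1m(s)\,ds-(1-p)\int_0^\eta m(s)\,ds\le p\log(1+\alpha)-\log(1+\eta\alpha).$$
Since $1+\eta\alpha=\eta(1+\alpha)+(1-\eta)$, concavity of the logarithm gives
$$\log(1+\eta\alpha)\ge p\log\frac{\eta(1+\alpha)}p+(1-p)\log\frac{1-\eta}{1-p}.$$
This proves (12).

Now replace the outputs $(a_j,a_jw_j+z_j)$ by $\sqrt{\eta_j}w_j+z_j$, one index at a time. At step $j$, let $\Theta$ consist of all the other outputs. Since $a_j$ is independent of $(\mathbf w,\Theta)$, the chain rule shows that the mutual information decreases by the left side of (12) with $W=w_j$ and $\eta=\eta_j$. Summing over $j$ gives (2). ∎

## Appendix C: Proof of Theorem 2

**Part (a).** Let $\mathbf g_i$ be the columns of $\mathbf U$. Independence of the inputs, together with the concavity and monotonicity of $I_0$, gives
$$I(\mathbf v;\sqrt\eta\mathbf U\mathbf v+\mathbf z)\le\sum_iI\big(v_i;\sqrt\eta\mathbf U\mathbf v+\mathbf z\,\big|\,(v_l)_{l\ne i}\big)=\sum_iI_0(\eta\|\mathbf g_i\|^2)\le nI_0(\eta).$$
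Apply Theorem 1 to $\mathbf w=\mathbf U\mathbf v$ with all $\eta_j=\eta$, and minimize over $\eta$.

**Part (b).** We need an adaptive version of this bound.

**Lemma 1.** Let $(v_i,r_i)$ be iid copies of $(V,R)$, and let $f(\xi)=I(V;\sqrt\xi V+Z|R)$. Let $\pi\in(0,1)$, and suppose that $\xi\in(0,1)$ is a stationary point of $f+d(\pi\|\cdot)$. Define
$$\mu(R)=\mathbb E\big[\mathrm{Var}(V|\sqrt\xi V+Z,R)\,\big|\,R\big],\qquad\omega=\mathbb E|\mu(R)-\mathbb E\mu(R)|.$$
If $\mathbf A$ has sampling rate $\pi$ and $\mathbf U$ is unitary, then
$$\tfrac1nI(\mathbf v;\mathbf A\mathbf U\mathbf v+\mathbf z|\mathbf A,\mathbf r)\le f(\xi)+d(\pi\|\xi)-\tfrac1{32}\,\xi^2(1-\xi)^2\omega^2\,\kappa(\mathbf U).$$

*Proof:* Write $\zeta=\xi(1-\xi)$ and $\chi=\mathbb E\mu(R)=f'(\xi)$. Stationarity says that $\chi=(\pi-\xi)/\zeta$, so $\omega\le2\chi\le2/\zeta$.

Let $\psi(R)$ be the centered version of $\frac12\mathrm{sign}(\mu(R)-\chi)$. Then $|\psi|\le1$ and $\mathbb E[\psi\,(\mu-\chi)]=\omega/2$. Set
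$$X_j=\sum_i|U_{ji}|^2\psi(r_i),\qquad\xi_j=\xi-\epsilon X_j,\qquad\epsilon=\zeta^2\omega/8\le\zeta/4 .$$
Note that $|X_j|\le1$. Conditionally on $\mathbf r$, apply Theorem 1 with the parameters $\xi_j$.

The conditional mutual information is concave in $(\xi_j)$, so it lies below its tangent at $(\xi,\dots,\xi)$. At that point the posterior of $\mathbf v$ is a product measure, and by (11) the $j$th partial derivative is $M_j=\sum_i|U_{ji}|^2\mu(r_i)$.

The function $d(\pi\|\cdot)$ has derivative $-\chi$ at $\xi$. Its second derivative is at most $4/\zeta^2$ within distance $\zeta/2$ of $\xi$. Averaging over $\mathbf r$, we obtain the upper bound
$$f(\xi)+d(\pi\|\xi)+\frac1n\sum_j\mathbb E\Big[-\epsilon X_j(M_j-\chi)+\frac{2\epsilon^2}{\zeta^2}X_j^2\Big].$$
Because the $r_i$ are independent, the last term is at most $\kappa(\mathbf U)(-\epsilon\omega/2+2\epsilon^2/\zeta^2)=-\kappa(\mathbf U)\zeta^2\omega^2/32$. ∎

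Let $\eta$ minimize (3), and put
$$\pi=\frac p2,\qquad\rho=\frac p{2-p},\qquad\xi=\frac\eta2,\qquad s=\frac\eta{2-\eta}.$$
Then $s+(1-s)\xi=\eta$. The chain rule for the relative entropy between $(\frac p2,\frac p2,1-p)$ and $(\frac\eta2,\frac\eta2,1-\eta)$ gives
$$d(\pi\|\xi)+(1-\pi)\,d(\rho\|s)=d(p\|\eta).\tag{13}$$

Generate $\mathbf A$ in two rounds: draw a mask $\mathbf A_1$ of rate $\pi$, and then sample the remaining rows at rate $\rho$. Conditionally on $\mathbf A_1$ and its samples, apply Theorem 1 to the second round with parameter $s$.

In the resulting channel, the rows selected by $\mathbf A_1$ have SNR $1$ and the others have SNR $s$. Since $\mathbf U$ is unitary, this is equivalent to observing both $\mathbf r=\sqrt s\,\mathbf v+\mathbf z'$ and $\sqrt{1-s}\,\mathbf A_1\mathbf U\mathbf v+\mathbf z$. Therefore
$$\mathcal I_1(\mathbf U)\le(1-\pi)d(\rho\|s)+I_0(s)+\tfrac1nI\big(\mathbf v;\sqrt{1-s}\,\mathbf A_1\mathbf U\mathbf v+\mathbf z\,\big|\,\mathbf A_1,\mathbf r\big).$$

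Apply Lemma 1 to the input $\sqrt{1-s}\,V$ with $R=\sqrt sV+Z'$. Here $f(t)=I_0(s+(1-s)t)-I_0(s)$. The point $\xi$ is stationary because, by (4),
$$f'(\xi)=(1-s)\frac{p-\eta}{\eta(1-\eta)}=\frac{\pi-\xi}{\xi(1-\xi)}.$$
With (13), this gives (5) with $c=\xi^2(1-\xi)^2\omega^2/32$.

It remains to show that $\omega>0$. The two observations defining $\mu$ have a sufficient statistic of the form $Y=V+\eta^{-1/2}Z$, and $R/\sqrt s$ equals $Y$ plus independent Gaussian noise. Suppose $\omega=0$. Then the integrable function
$$\big(\mathrm{Var}(V|Y=y)-\mathsf{mmse}(\eta)\big)\,p_Y(y)$$
has zero convolution with a Gaussian density. Taking Fourier transforms shows that it vanishes.

The real $2\times2$ posterior covariance matrix is $(2\eta)^{-1}\mathbf I+(2\eta)^{-2}\nabla^2\log p_Y$. It is positive semidefinite with constant trace, so its entries are bounded. They are also harmonic, because $\log p_Y$ has constant Laplacian. By Liouville's theorem they are constant. Thus $Y$ is Gaussian, and so is $V$, a contradiction. ∎

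## Appendix D: Proof of Theorem 3

In this appendix, all expectations and variances include the randomness of $\mathbf U$, and all posteriors are conditioned on $\mathbf U$. Let $m=\lceil pn\rceil$ and $j_0=\lceil\sqrt n\rceil$. We may assume that $n$ is large enough that $j_0<m\le n(1+p)/2$.

Let $F_k(s)$ be the expected mutual information, not divided by $n$, when rows $1,\dots,k$ have SNR $1$ and the others have SNR $s$. For $0\le k\le m-j_0$, write $N=n-k$ and $j=m-k$, and define
$$\ell_k(s)=-\log\Big[\binom Njs^j(1-s)^{n-m}\Big],\qquad\Psi_k=\min_{0<s<1}\{F_k(s)+\ell_k(s)\}.$$

**Lemma 2.** If $1\le k\le m-j_0$ and $s$ attains $\Psi_k$, then
$$F_k(s)-F_{k-1}(s)\ge\log\frac j{Ns}-\frac{C\sqrt n}j.$$

We first deduce the theorem. We have
$$\ell_{k-1}(s)-\ell_k(s)=\log\frac{j+1}{(N+1)s}\le\log\frac j{Ns}+\frac1j .$$
The lemma therefore gives $\Psi_{k-1}\le\Psi_k+C\sqrt n/j$. Summing over $k$,
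$$\Psi_0\le\Psi_{m-j_0}+C\sqrt n\log n.\tag{14}$$

On the left side, $\ell_0(s)\ge n\,d(m/n\|s)$. This is at least $n\,d(p\|s)$ when $s\le p$, while $I_0(s)\ge I_0(p)\ge\mathcal I_1^\star$ when $s\ge p$. Since $F_0=nI_0$, we get $\Psi_0\ge n\mathcal I_1^\star$.

On the right side, take $s=j_0/N$. The binomial probability is then at its mode and is at least $1/(N+1)$. Each first derivative in (11) lies in $[0,\sigma^2]$, so
$$\Psi_{m-j_0}\le F_m(0)+j_0\sigma^2+\log(n+1).$$
Finally, the rows are exchangeable, and hence $n\,\mathbb E\mathcal I_1(\mathbf U)=\mathbb EF_{\mathrm{tr}\mathbf A}(0)\ge F_m(0)-C\sqrt n$. Together with (14), these bounds prove (6).

*Proof of Lemma 2:*

**Step 1: Consequences of minimality.** Let $g=F_k'(s)=-\ell_k'(s)$. Then $0\le g\le N\sigma^2$ and
$$1+(1-s)\frac gN=\frac j{Ns}.\tag{15}$$
Hence $j/(N(1+\sigma^2))\le s\le j/N\le(1+p)/2$. For a suitable constant $c_0>0$, the interval $|t-s|\le c_0j/n$ therefore lies in $(0,1)$, and $\ell_k''\le Cn^2/j$ on it.

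Let $F(\lambda,t)$ be $F_k(t)$ with the SNR of row $k$ changed to $\lambda\in[0,3]$. Then $|F(\lambda,t)-F_k(t)|\le2\sigma^2$. Minimality of $s$ bounds $F_k$ from below, and concavity bounds it from above. Thus
$$|F(\lambda,t)-F(\lambda,s)-g(t-s)|\le C\frac{n^2}j(t-s)^2+4\sigma^2\qquad\text{for }|t-s|\le c_0j/n.\tag{16}$$

**Step 2: Variance of the information density.** Write the channel defining $F(\lambda,t)$ as $\mathbf y=\mathbf G\mathbf v+\mathbf z$, with $\|\mathbf G\|^2\le3$. Its information density is
$$\imath_t=\phi(\mathbf y)-\|\mathbf z\|^2,\qquad\phi(\mathbf y)=-\log\mathbb E_{\mathbf v'}e^{-\|\mathbf y-\mathbf G\mathbf v'\|^2},$$
where $\mathbf v'$ is an independent copy of $\mathbf v$. We claim that $\mathrm{Var}\,\imath_t\le Cn$.

Let $\hat{\mathbf z}=\mathbb E[\mathbf z|\mathbf y,\mathbf U]$. The real gradient of $\phi$ is $2\hat{\mathbf z}$, so the Gaussian Poincaré inequality gives $\mathbb E\,\mathrm{Var}(\phi|\mathbf v,\mathbf U)\le2n$. Jensen's inequality gives
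$$\phi(\mathbf y+\mathbf h)-\phi(\mathbf y)\le2\,\mathrm{Re}\,\hat{\mathbf z}^\dagger\mathbf h+\|\mathbf h\|^2 .$$
Resampling $v_i$ corresponds to $\mathbf h=(v_i'-v_i)\mathbf g_i$, where $\mathbf g_i$ is the $i$th column of $\mathbf G$. We have $\mathbb E|\hat{\mathbf z}^\dagger\mathbf g_i|^4\le\mathbb E|\mathbf z^\dagger\mathbf g_i|^4\le18$ and $\mathbb E|V|^4<\infty$. The positive part of the change in $\phi$ thus has second moment at most $C$. By the Efron–Stein inequality and $\mathrm{Var}\|\mathbf z\|^2=n$, we get $\mathbb E\,\mathrm{Var}(\imath_t|\mathbf U)\le Cn$.

By (10) and $\mathbb E[\mathbf e\mathbf e^\dagger|\mathbf U]\preceq\sigma^2\mathbf I$, the mean $\mathbb E[\imath_t|\mathbf U]$ is $6\sigma^2\sqrt n$-Lipschitz in $\mathbf U$ for the Frobenius norm. An $L$-Lipschitz function of a Haar unitary matrix has variance $O(L^2/n)$ [20, Theorem 5.17]. This proves the claim.

**Step 3: Concentration of the posterior variance.** Let $S=\frac1N\sum_{l>k}Q_{ll}$ in the channel with parameters $(\lambda,s)$.

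Realize the last $N$ outputs as a process $t\mathbf w+\boldsymbol\beta_t$, where $\mathbf w=(\mathbf u_l^\dagger\mathbf v)_{l>k}$ and $\boldsymbol\beta$ is a standard complex Brownian motion. Let $\mathcal F_t$ be generated by $\mathbf U$, the first $k$ outputs, and this process up to time $t$. Put $\boldsymbol\varepsilon_t=\mathbf w-\mathbb E[\mathbf w|\mathcal F_t]$. The pathwise form of Duncan's formula [21] states that
$$\imath_t-\imath_{t'}=\int_{t'}^t\|\boldsymbol\varepsilon_u\|^2du+2\,\mathrm{Re}\int_{t'}^t\boldsymbol\varepsilon_u^\dagger\,d\boldsymbol\beta_u .$$
For $0\le t'\le t\le1$, the last term has variance at most $2n\sigma^2$.

For $0<\delta\le c_0j/n$, let $J_+$ and $J_-$ be the integrals of $\|\boldsymbol\varepsilon_u\|^2$ over $[s,s+\delta]$ and $[s-\delta,s]$. By Step 2 and (16),
$$\mathrm{Var}\,J_\pm\le Cn,\qquad|\mathbb EJ_\pm-g\delta|\le C(n^2\delta^2/j+1).$$
The conditional mean is the optimal estimator. Therefore $\mathbb E[\|\boldsymbol\varepsilon_u\|^2|\mathcal F_s]$ is at most $NS$ for $u>s$ and at least $NS$ for $u<s$. It follows that
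$$\mathbb E[J_+|\mathcal F_s]\le\delta NS\le\mathbb E[J_-|\mathcal F_s].$$

Take expectations with $\delta=c_0\sqrt j/n$. Then subtract $g\delta$ and take $L^2$ norms with $\delta=c_0\sqrt j\,n^{-3/4}$, which is admissible because $j\ge\sqrt n$. Since $N\ge n(1-p)/2$, we obtain, uniformly in $\lambda\in[0,3]$,
$$|\mathbb ES-g/N|\le C/\sqrt j,\qquad\mathrm{Var}\,S\le C\sqrt n/j.\tag{17}$$

**Step 4: A rotation identity.** Set $\lambda=s+\gamma$ with $0\le\gamma\le2$. Fix $l>k$ and $\alpha\in\{1,\sqrt{-1}\}$. Replace $\mathbf u_k$ by $\mathbf u_k\cos\theta+\alpha\mathbf u_l\sin\theta$, and $\mathbf u_l$ by the orthogonal combination.

This preserves the Haar law, so the expected mutual information does not depend on $\theta$. At $\theta=0$, the first two derivatives of $\mathbf T$ are
$$\gamma(\alpha\mathbf u_l\mathbf u_k^\dagger+\bar\alpha\mathbf u_k\mathbf u_l^\dagger)\qquad\text{and}\qquad2\gamma(\mathbf u_l\mathbf u_l^\dagger-\mathbf u_k\mathbf u_k^\dagger).$$
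By (10), the vanishing of the second derivative in $\theta$ reads
$$2\gamma\,\mathbb E(Q_{ll}-Q_{kk})=2\gamma^2\,\mathbb E\big(\mathrm{Re}[\alpha(\bar e_le_k'+e_k\bar e_l')]\big)^2 .$$
Averaging over the two values of $\alpha$ gives
$$\mathbb E(Q_{ll}-Q_{kk})=\gamma\,\mathbb E\big(Q_{kk}Q_{ll}+|\tilde Q_{kl}|^2\big).$$

Let $x(\gamma)=\mathbb EQ_{kk}$ and $\tau(\gamma)=\mathbb ES$. Both lie in $[\mathsf{mmse}(3),\sigma^2]$. Moreover, $\tau$ is nonincreasing, and $x(0)=\tau(0)$ by exchangeability. Averaging the identity over $l>k$ and using (11),
$$\tau-x\le\gamma\big(\tau x+\mathrm{Cov}(S,Q_{kk})-\tau'\big).\tag{18}$$

**Step 5: The added sample is nearly Gaussian.** Define
$$\varphi(\gamma)=\frac1{x(\gamma)}-\gamma-\frac1{\tau(0)}.$$
Then $\varphi(0)=0$, and (11) gives $\varphi'\ge\mathrm{Var}(Q_{kk})/x^2\ge0$.

Put $a=\tau(0)-\tau(2)$ and $b^2=\sup_\gamma\mathrm{Var}\,S$. By (17), $a+b^2\le C\sqrt n/j$. Dividing (18) by $\tau x$ and applying Cauchy–Schwarz to the covariance,
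$$\varphi\le C\big(a+b\sqrt{\varphi'}-\tau'\big).$$
Multiply by $2(2-\gamma)$ and integrate. Integration by parts and Cauchy–Schwarz give
$$\Lambda:=\int_0^2(2-\gamma)^2\varphi'\,d\gamma=\int_0^22(2-\gamma)\varphi\,d\gamma\le C\big(a+b\sqrt\Lambda\big).$$
Hence $\Lambda\le C(a+b^2)\le C\sqrt n/j$.

Since $\varphi$ is nonnegative and nondecreasing, $\varphi\le\Lambda$ on $[0,1]$. On that interval, therefore,
$$x(\gamma)\ge\frac{\tau(0)}{1+\gamma\tau(0)}-\sigma^4\Lambda .$$
Also $\tau(0)\ge\tau(1-s)=g/N$. Consequently
$$F_k(s)-F_{k-1}(s)=\int_0^{1-s}x(\gamma)\,d\gamma\ge\log\Big(1+(1-s)\frac gN\Big)-\sigma^4\Lambda,$$
and (15) completes the proof. ∎

## Appendix E: Proof of Theorem 4

The left inequality in (8) is Lemma 1 with $R=B$, $\pi=p$, and $\xi$ equal to the minimizer $\nu$ of (7). Indeed, $\mu(B)=B\mathcal P_x/(1+\nu\mathcal P_x)$ is not constant.

For the right inequality, we show that
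$$|\mathcal I_2(\mathbf U)-\mathcal J|\le C\kappa(\mathbf U)\tag{19}$$
for a number $\mathcal J$ that depends on neither $n$ nor $\mathbf U$. Averaging over Haar matrices and letting $n\to\infty$ then identifies $\mathcal J$ as $\mathcal I_2^\star$, by [1, Theorem 2].

**Reformulation.** Let $\mathbf g_x$, $x=1,\dots,2n$, list the standard basis vectors followed by the $\mathbf u_j$. Give the former the weights $\lambda_x=(\frac12+\mathcal P_xb_i)^{-1}$ and the latter the weights $\lambda_x=2a_j$. With $\mathbf M=\sum_x\lambda_x\mathbf g_x\mathbf g_x^\dagger$, Sylvester's identity gives
$$n\mathcal I_2(\mathbf U)=\mathbb E\log\det\mathbf M+n\,\mathbb E\log(\tfrac12+\mathcal P_xB)-np\log2.$$

Let $\lambda_0=(\frac12+\mathcal P_x)^{-1}$. We allow arbitrary weights in $[\lambda_0,2]$ for the first group and in $[0,2]$ for the second, so that $\lambda_0\mathbf I\preceq\mathbf M\preceq4\mathbf I$. Put
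$$G_{xy}=\mathbf g_x^\dagger\mathbf M^{-1}\mathbf g_y,\qquad\rho_x=1/G_{xx}-\lambda_x .$$
By the Sherman–Morrison formula, $\rho_x$ does not depend on $\lambda_x$. Hence $\lambda+\rho_x\in[\lambda_0,4]$ for every allowed value $\lambda$ of that weight.

Changing $\lambda_z$ to $\lambda$ multiplies $\det\mathbf M$ by $(\lambda+\rho_z)/(\lambda_z+\rho_z)$. It replaces $G_{xy}$ by
$$G_{xy}-\tau_z(\lambda)G_{xz}G_{zy},\qquad\tau_z(\lambda)=(\lambda_z+\rho_z)-\frac{(\lambda_z+\rho_z)^2}{\lambda+\rho_z},\tag{20}$$
where $|\tau_z|\le C$.

**Reference weights.** Let $\lambda^{(1)}$ and $\lambda^{(2)}$ have the weight laws of the two groups. Choose $\theta_1\in[\lambda_0,2]$ and $\theta_2\in[0,2]$ such that
$$\mathbb E\frac1{\lambda^{(1)}+\theta_2}=\mathbb E\frac1{\lambda^{(2)}+\theta_1}=\frac1{\theta_1+\theta_2}.\tag{21}$$
Such a pair exists. The two equations express each $\theta$ as a continuous function of the other, with values in the required interval, so the intermediate value theorem applies.

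Set $(\bar\lambda_x,\bar\rho_x)=(\theta_1,\theta_2)$ in the first group and $(\theta_2,\theta_1)$ in the second. Let $\delta_x=\rho_x-\bar\rho_x$.

**Interpolation.** Independently for each $x$, draw $\lambda_x$ from its true law with probability $t$, and set it to $\bar\lambda_x$ otherwise. For any function $f$ of the weights,
$$\frac d{dt}\mathbb Ef=\sum_z\mathbb E\,D_zf,\qquad D_zf=\mathbb E_\lambda f|_{\lambda_z=\lambda}-f|_{\lambda_z=\bar\lambda_z},$$
where $\lambda$ has the true law of weight $z$.

Let $\boldsymbol\Gamma$ be the off-diagonal part of $(G_{xy})$, and let $W_{xy}=|\Gamma_{xy}|^2$. The operator norm of $\boldsymbol\Gamma$ is bounded. Hence so are the row sums of $\mathbf W$, and its operator norm. Take
$$f=\|\mathbf W\|_F^2+\|\boldsymbol\delta\|^2 .$$
We claim that $\sum_zD_zf\le Cf$. By (20) and (21), the numbers $\beta_z=\mathbb E_\lambda\tau_z(\lambda)-\tau_z(\bar\lambda_z)$ satisfy $|\beta_z|\le C|\delta_z|$. Expand both terms of $D_zf$ about the current weights. There are three contributions.

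1. *Terms $|G_{xy}|^4$ with $x\ne y$ and $z\in\{x,y\}$.* The entry is multiplied by a bounded factor, so the total is at most $C\|\mathbf W\|_F^2$.

2. *Terms $|G_{xy}|^4$ with $x,y,z$ distinct.* For bounded real $\tau$,
$$|G-\tau h|^4=|G|^4-4\tau|G|^2\mathrm{Re}(\bar Gh)+O(|G|^2|h|^2+|h|^4).$$
Summing first over $z$, the linear terms contribute at most
$$C\|\mathbf W\|_F\,\|\boldsymbol\Gamma\,\mathrm{diag}(\beta_z)\,\boldsymbol\Gamma\|_F\le C\|\mathbf W\|_F\|\boldsymbol\delta\|.$$
The remainders contribute at most $C\big(\mathrm{tr}\,\mathbf W^3+\sum_{x,y,z}W_{xz}^2W_{zy}^2\big)\le C\|\mathbf W\|_F^2$.

3. *Terms $\delta_x^2$.* These do not change when $z=x$. Otherwise the change is $2\delta_x\tau_zW_{xz}/G_{xx}^2+O(W_{xz}^2)$. The total is at most $C\sum_{x,z}|\delta_x|W_{xz}|\delta_z|+C\|\mathbf W\|_F^2\le Cf$.

This proves the claim. At $t=0$ we have $\mathbf M=(\theta_1+\theta_2)\mathbf I$, so $\boldsymbol\delta=0$ and $f=2n\kappa(\mathbf U)/(\theta_1+\theta_2)^4$. Grönwall's inequality gives $\mathbb E\|\boldsymbol\delta\|^2\le Cn\kappa(\mathbf U)$ for all $t\in[0,1]$.

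Finally, $D_z\log\det\mathbf M=L_z(\rho_z)$, where $L_z(\rho)=\mathbb E_\lambda\log(\lambda+\rho)-\log(\bar\lambda_z+\rho)$. Equation (21) says that $L_z'(\bar\rho_z)=0$, so $L_z(\rho_z)=L_z(\bar\rho_z)+O(\delta_z^2)$. The value $L_z(\bar\rho_z)$ depends only on the group containing $z$. Integrating over $t\in[0,1]$ proves (19). ∎

## References

[1] A. M. Tulino, G. Caire, S. Verdú and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, 2013; arXiv:1208.5269.

[2] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[3] J. Barbier, N. Macris, M. Dia and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, 2020.

[4] J. Barbier, N. Macris, A. Maillard and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," *Proc. IEEE ISIT*, 2018.

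[5] Y. Li, Z. Fan, S. Sen and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," *IEEE Trans. Inf. Theory*, 2024.

[6] A. M. Tulino, G. Caire, S. Shamai and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inf. Theory*, 2010.

[7] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[8] J. Boutros and E. Viterbo, "Signal space diversity: A power- and bandwidth-efficient diversity technique for the Rayleigh fading channel," *IEEE Trans. Inf. Theory*, 1998.

[9] L. Liu, Y. Chi, S. Huang and Z. Zhang, "Random multiplexing," arXiv:2512.24087.

[10] M. Haikin, R. Zamir and M. Gavish, "Frame moments and Welch bound with erasures," arXiv:1801.04548.

[11] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

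[12] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[13] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, 2016.

[14] G. Reeves, H. D. Pfister and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[15] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. H. Lebesgue*, 2021.

[16] P. Soven, "Coherent-potential model of substitutional disordered alloys," *Phys. Rev.*, 1967.

[17] N. Ailon, "A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy," *Chicago J. Theoret. Comput. Sci.*, 2013.

[18] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, 2003.

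[19] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[20] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[21] K. Venkat and T. Weissman, "Pointwise relations between information and estimation in Gaussian noise," *IEEE Trans. Inf. Theory*, 2012.
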